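# The Privacy Leakage Rate Region of Distributed Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what an eavesdropper must learn in distributed resource allocation beyond the optimal allocation and price. For quadratic costs, the remaining secret of each agent is its curvature. We measure the leakage of agent $i$ by the Fisher information that the messages carry about this secret, and its rate $\ell_i$ by the leakage per unit of $\log(1/\text{mean-square error})$. We determine exactly which rate vectors randomized interactive algorithms can achieve. Under a supply–demand constraint on any number of resources, they are those satisfying
$$\sum_{i=1}^N\frac1{1+\ell_i}\le 1 .$$
For scalar decisions under arbitrary linear coupling constraints, the region is given by an explicit linear matrix inequality. The converse assumes nothing about the form or smoothness of the algorithm. A tracking algorithm for directed networks approaches every point of the region without knowing the costs in advance. We also determine, up to a factor $1-1/N$, the extra leakage caused by fast convergence.

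## 1. Introduction

In distributed resource allocation (DRA), agents with private costs exchange messages in order to meet a common demand at least total cost. Since the messages can be intercepted, several algorithms perturb them to obtain differential privacy (DP). Ding et al. (2021) and Wu et al. (2022) treat undirected networks. Huo et al. (2024) treat directed networks with their dual gradient tracking algorithm DP-DGT, which protects any bounded change of one agent's gradient.

These algorithms reach only a neighborhood of the optimum. The reason is that they hide changes which move the optimum itself, an obstruction identified for consensus by Nozari et al. (2017). Wang and Nedić (2024) instead compare costs whose gradients coincide near the optimum. This excludes every change of curvature in the quadratic costs of economic dispatch.

In dispatch, the schedule and the price must be accurate and are often published. They do not determine a generator's cost curve. It is therefore natural to restrict the adjacency of Huo et al. to problems with the same solution, and to ask:

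*How much must each further digit of accuracy reveal about the cost curves, and how can this burden be divided among the agents?*

Related questions have been studied in other forms. Farokhi et al. (2015) examine when quadratic utilities can be reconstructed from gradient iterates. Saari and Simon (1978) show that reliable price adjustment needs derivative information. Computing without excess disclosure is often impossible (Kushilevitz, 1992), in particular for double auctions (Haupt and Hitzig, 2021). Ada et al. (2014) give asymptotically tight privacy–communication trade-offs for Vickrey auctions, and Braverman et al. (2013) find the exact information cost of the AND of two bits. We know of no earlier exact leakage region for a distributed optimization problem. Table 1 gives a comparison.

**Table 1. Related results.**

| Work | Problem | Protected information | Result |
|---|---|---|---|
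| Huo et al. (2024) | DRA | Bounded gradient changes | One algorithm, with an error floor |
| Haupt and Hitzig (2021) | Double auction | Anything beyond the outcome | Zero leakage is impossible |
| Ada et al. (2014) | Vickrey auction | Anything beyond the outcome | Asymptotically tight trade-off |
| This paper | Quadratic DRA | Anything beyond the solution | Exact $N$-agent rate region |

Our contributions are the following.

1. We give an algorithm whose leakage is divided among the agents by adjustable weights (**Algorithm 1**). We compute its leakage rates and its limiting DP curve (**Theorem 2, Corollary 1**).
2. We prove a matching lower bound for all algorithms (**Theorem 3**), which determines the rate region (**Theorem 4**).
3. We show that the algorithm's penalty for fast convergence is unavoidable up to a factor $1-1/N$ (**Theorem 5**).

Section 2 states the problem, Section 3 develops the algorithm, and Section 4 proves convergence. Section 5 contains the privacy analysis. Section 6 evaluates the results for the IEEE 14-bus system, and Section 7 concludes.

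*Notations:* $\|\cdot\|_F$ is the Frobenius norm and $\preceq$ is the semidefinite order. We write $\mathrm{KL}$ for relative entropy and $\mathsf I(\cdot\,;\cdot)$ for mutual information, with natural logarithms. The constant $C$ may change between lines. It may depend on the problem data and on the parameters $v,h$ below, but not on the accuracy, the number of rounds or, in lower bounds, the algorithm.

## 2. Preliminaries and Problem Statement

### 2.1 Resource Allocation over Networks

A network of $N\ge2$ agents solves
$$\min_{w_1,\dots,w_N\in\mathbb R^m}\ \sum_i \tfrac12(w_i-b_i)^TA_i^{-1}(w_i-b_i)\qquad\text{s.t.}\quad\sum_iG_iw_i=d\in\mathbb R^r. \tag{1}$$
The pair $(A_i,b_i)$ is private to agent $i$. The matrices $G_i$, the demand $d$, and bounds $0\prec a_-I\preceq A_i\preceq a_+I$ are public.

**Assumption 1.** The matrix $[G_1\cdots G_N]$ has full row rank, and one of the following holds:

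- (a) $G_i=I_m$ for all $i$;
- (b) $m=1$ and every $G_i$ is nonzero.

Case (a) is the problem of Huo et al. with quadratic costs. Case (b) includes network flows and dispatch with binding line limits. Our results hold on arbitrarily small balls of values of $b$. Local constraints that are slack at the optimum therefore change nothing, since outputs can be projected at the end.

### 2.2 Dual Problem

Put $S=\sum_jG_jA_jG_j^T$. The optimal price and allocation are
$$p^*=S^{-1}\Big(d-\sum_jG_jb_j\Big),\qquad w_i^*=b_i+A_iG_i^Tp^*. \tag{2}$$
Let $H_{ij}=G_i^TS^{-1}G_j$. Under Assumption 1 there are scalars $\kappa_{ij}=\kappa_{ji}$ with
$$H_{ij}=\kappa_{ij}H_{ii}^{1/2}H_{jj}^{1/2}. \tag{3}$$
In case (a), every $\kappa_{ij}$ equals $1$. Define the *coupling matrix* $W$ by $W_{ii}=0$ and $W_{ij}=\kappa_{ij}^2$ for $i\ne j$.

### 2.3 Communication Networks and Information Flows

The *input* of an agent consists of its cost and a private random seed. The seeds are independent.

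**Definition 1.** In round $k\ge1$ of an *algorithm*, each agent $i$ broadcasts a message $y_{i,k}$. This message is any measurable function of its input and of the earlier messages $Y^{k-1}$. There may be infinitely many rounds. The output $\hat w_i$ is a function of the agent's input and the full transcript $Y$. The eavesdropper observes $Y$.

An algorithm on a directed graph whose links are all tapped, such as DP-DGT, has this form. Conversely, suppose as in Huo et al. that the pull graph and the reversed push graph have spanning trees with a common root. Relaying through that root implements one broadcast round in at most $2(N-1)$ steps. The root need not be trusted.

We use the standard product property of interactive protocols.

**Lemma 1.** *Independent inputs remain independent given $Y^k$, and given $Y$. For each history $Y^k$, the conditional law of agent $i$'s input is determined by its own prior law and its own message rules.*

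*Proof.* Given the past, each new message is a function of one input. Conditioning a product law on functions of separate coordinates conditions each factor separately. Induction gives the claims for finite $k$, and martingale convergence gives independence given $Y$. ∎

### 2.4 Differential Privacy beyond the Solution

**Definition 2.** For a small symmetric matrix $D$, the *$(i,D)$-neighbor* of problem (1) replaces $(A_i,b_i)$ by
$$(A_i+D,\ b_i-DG_i^Tp^*).$$
Its distance from the original problem is $\|D\|_i=\|H_{ii}^{1/2}DH_{ii}^{1/2}\|_F$.

By (2), these are exactly the changes of agent $i$'s data that preserve $(w^*,p^*)$. The distance equals $\|S^{-1/2}(S'-S)S^{-1/2}\|_F$, where $S'$ is the new value of $S$, so it does not depend on units. The two gradients differ by $((A_i+D)^{-1}-A_i^{-1})(w-w_i^*)$. On bounded domains, neighbors are thus $\delta$-adjacent in the sense of Huo et al., with $\delta=O(\|D\|_i)$.

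Fix $A=(A_1,\dots,A_N)$ and a bounded open ball $\mathcal B\subset\mathbb R^{mN}$. Let $P_b$ be the law of $Y$ for the problem $(A,b)$, and let $P_b^{i,D}$ be its law for the $(i,D)$-neighbor.

**Definition 3.** An algorithm is *$\eta$-accurate* if $\mathbb E\|\hat w-w^*\|^2\le\eta$ for every $b\in\mathcal B$. The *leakage* of agent $i$ is
$$\mathcal L_i=\sup_{\|D\|_i=1}\ \liminf_{t\to0}\ \sup_{b\in\mathcal B}\ \frac2{t^2}\,\mathrm{KL}\big(P_b\,\|\,P_b^{i,tD}\big).$$

**Remark 1.** For smooth algorithms, $\mathcal L_i$ is a worst-case Fisher information, a privacy measure used by Farokhi and Sandberg (2019) and Hannun et al. (2021). Pure $\epsilon$-DP implies $\mathrm{KL}\le\epsilon^2/2$ (Bun and Steinke, 2016). Hence a budget $\epsilon\le c\|D\|_i$ proportional to the adjacency radius, the form obtained for DP-DGT, requires $c^2\ge\mathcal L_i$.

### 2.5 Problem Formulation

A vector $\ell\in[0,\infty)^N$ is *achievable* if there is a sequence of $\eta_n$-accurate algorithms, with $0<\eta_n\to0$, whose leakages satisfy
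$$\limsup_{n\to\infty}\frac{\mathcal L_{i}^{(n)}}{\log(1/\eta_n)}\le\ell_i\qquad\text{for all }i.$$
Our goal is to find all achievable vectors.

## 3. Algorithm Development

An agent's response at the optimal price is the same in all neighboring problems. A response at any other price reveals curvature in proportion to the price error. Each agent should therefore respond at its best available estimate of $p^*$, which uses its own true cost together with public estimates of the other costs.

Algorithm 1 keeps a public surrogate $(\hat A_j,u_{j,k})$ for each agent. Leaving out one's own surrogate resembles the cavity step of expectation propagation (Minka, 2001). The geometric refinement of the estimates is in the spirit of Schalkwijk and Kailath (1966).

---

**Algorithm 1: Leave-one-out surrogate tracking**

*Input:* weights $v\in(0,\infty)^N$, speed $h>0$, horizon $n$. Set $\gamma=1-e^{-h}$, $\theta_k=e^{-hk/2}$ and $u_{i,0}=0$.

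*Preliminary round.* Agent $i$ broadcasts $A_i+n^{-1/3}Z_i$, where the symmetric matrix $Z_i$ has density proportional to $\exp(-\|Z\|_F^4)$. Let $\hat A_i$ be the Frobenius projection of this message onto $\{a_-I\preceq X\preceq a_+I\}$. Everyone computes $\hat H_{ii}$ from $\hat A$ as in Section 2.2 and sets $\hat\Sigma_i=v_i\hat H_{ii}^{-1}$.

*For $k=0,\dots,n$:*

1. Agent $i$ solves
$$G_i(b_i+A_iG_i^Tp)+\sum_{j\ne i}G_j(u_{j,k}+\hat A_jG_j^Tp)=d \tag{4}$$
for $p=p_{i,k}$ and sets $w_{i,k}=b_i+A_iG_i^Tp_{i,k}$. If $k=n$, it outputs $w_{i,n}$ and stops.
2. It draws a standard Gaussian vector $\xi_{i,k}$ and broadcasts
$$\tilde u_{i,k}=w_{i,k}-\hat A_iG_i^Tp_{i,k}+\theta_k\hat\Sigma_i^{1/2}\xi_{i,k}.$$
3. Everyone sets $u_{j,k+1}=(1-\gamma)u_{j,k}+\gamma\tilde u_{j,k}$ for all $j$.

---

## 4. Convergence Analysis

Define
$$u_j^*=w_j^*-\hat A_jG_j^Tp^*,\qquad e_{j,k}=(u_{j,k}-u_j^*)/\theta_k,\qquad S_i=G_iA_iG_i^T+\sum_{j\ne i}G_j\hat A_jG_j^T .$$
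Let $B=B(A,\hat A)$ be the block matrix with $B_{ii}=0$ and
$$B_{ij}=-(A_i-\hat A_i)G_i^TS_i^{-1}G_j\qquad(j\ne i). \tag{5}$$
It is a smooth function of $(A,\hat A)$ and vanishes at $\hat A=A$. Put $q=e^{-h/2}$, $\hat\Sigma=\operatorname{diag}(\hat\Sigma_i)$ and $\Sigma=\operatorname{diag}(v_iH_{ii}^{-1})$.

**Lemma 2.** *The stacked variables satisfy*
$$\tilde u_k=u^*+\theta_k\big(Be_k+\hat\Sigma^{1/2}\xi_k\big),\qquad e_{k+1}=\Big(qI+\frac\gamma qB\Big)e_k+\frac\gamma q\hat\Sigma^{1/2}\xi_k. \tag{6}$$

*Proof.* Equation (4) holds at $(u^*,p^*)$. Subtracting gives
$$p_{i,k}-p^*=-\theta_kS_i^{-1}\sum_{j\ne i}G_je_{j,k}. \tag{7}$$
The noiseless part of $\tilde u_{i,k}$ is $u_i^*+(A_i-\hat A_i)G_i^T(p_{i,k}-p^*)$, which gives the first identity. The second follows from step 3 and $1-\gamma=q^2$. ∎

**Theorem 1.** *Algorithm 1 is $Ce^{-hn}$-accurate. Let $\mathcal E_n$ be the event $\max_i\|\hat A_i-A_i\|_F\le n^{-1/24}$. Uniformly in $b\in\mathcal B$, as $n\to\infty$,*
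$$\frac1n\sum_{k<n}\mathbb E[e_ke_k^T\mid\hat A]\to(e^h-1)\Sigma\ \text{ uniformly on }\mathcal E_n,\qquad \sum_{k\le n}\mathbb E\big[\|e_k\|^2\mathbf 1_{\mathcal E_n^c}\big]\to0. \tag{8}$$

*Proof.* Projection is nonexpansive, so $\mathcal E_n^c$ requires $\|Z_i\|_F>n^{7/24}$ for some $i$. This has probability at most $C\exp(-n^{7/6}/2)$. Since $\hat A$ lies in a compact set, $B$, $\hat\Sigma$ and $e_0$ are bounded. Hence $\mathbb E[\|e_k\|^2\mid\hat A]\le C^{k+1}$, which proves the second limit.

On $\mathcal E_n$, the transition matrix in (6) is $qI+o(1)$ and $\hat\Sigma=\Sigma+o(1)$. For large $n$, the second moments of $e_k$ are therefore bounded and converge, at a uniform geometric rate, to the solution of a Lyapunov equation. That solution tends to
$$\frac{\gamma^2}{q^2(1-q^2)}\Sigma=(e^h-1)\Sigma .$$
Finally, (7) gives $\mathbb E\|w_n-w^*\|^2\le C\theta_n^2\,\mathbb E\|e_n\|^2\le Ce^{-hn}$. ∎

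## 5. Differential Privacy Analysis

### 5.1 Leakage of Algorithm 1

**Theorem 2.** *Fix $a>0$. Uniformly over $b\in\mathcal B$, $\|D\|_i=1$ and $0<|t|\le an^{-1/2}$, Algorithm 1 satisfies*
$$\frac{2\,\mathrm{KL}(P_b\|P_b^{i,tD})}{t^2\,hn}\ \longrightarrow\ \ell_i(v,h):=\frac{e^h-1}{h}\cdot\frac{(Wv)_i}{v_i}\qquad(n\to\infty).$$
*In particular, $\ell(v,h)$ is achievable.*

*Proof.* In the preliminary round, the neighbor shifts $Z_i$ by $E=n^{1/3}tD$. By symmetry of $Z_i$, the relative entropy of this round is
$$\mathbb E\big[\|Z_i-E\|_F^4-\|Z_i\|_F^4\big]\le C(t^2n^{2/3}+t^4n^{4/3})=o(t^2n).$$

Now fix the past messages. Both problems have the same $u^*$, and hence the same $e_k$. Let $B'$ be the matrix (5) for the neighbor. It differs from $B$ only in block row $i$. By (6), the two conditional laws of $\tilde u_k$ are Gaussian with equal covariance, and their standardized mean difference is
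$$s_k=\hat\Sigma_i^{-1/2}[(B'-B)e_k]_i .$$
By the chain rule, these rounds contribute $\frac12\sum_{k<n}\mathbb E\|s_k\|^2$.

We always have $\|s_k\|\le C|t|\|e_k\|$, so by (8) the event $\mathcal E_n^c$ contributes $o(t^2)$. On $\mathcal E_n$, we have $(B'_{ij}-B_{ij})/t=-DH_{ij}+o(1)$ for $j\ne i$. Using (3),
$$\frac{s_k}t=-v_i^{-1/2}\big(H_{ii}^{1/2}DH_{ii}^{1/2}\big)\sum_{j\ne i}\kappa_{ij}H_{jj}^{1/2}e_{j,k}+o(1)\|e_k\|.$$
By (8), the time average of $\mathbb E\|s_k\|^2/t^2$ tends to $(e^h-1)\sum_{j\ne i}\kappa_{ij}^2v_j/v_i$. Achievability follows from Theorem 1. ∎

The rate also determines the approximate-DP guarantee. Let $\Phi$ be the standard normal distribution function.

**Corollary 1.** *Fix $b\in\mathcal B$, $\|D\|_i=1$ and $\epsilon\ge0$. Let $t=a/\sqrt{hn}$, and suppose $g:=a\sqrt{\ell_i(v,h)}>0$. Let $\beta_n$ be the least $\beta$ such that $P(\mathcal O)\le e^\epsilon P'(\mathcal O)+\beta$ for all events $\mathcal O$ and both orderings $(P,P')$ of $P_b$ and $P_b^{i,tD}$. Then*
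$$\beta_n\to\Phi(g/2-\epsilon/g)-e^\epsilon\,\Phi(-g/2-\epsilon/g).$$

*Proof.* The preliminary round has vanishing relative entropy. Under $P_b$, the log-likelihood ratio is therefore
$$L=o_P(1)+\sum_{k<n}\big(\tfrac12\|s_k\|^2-s_k^T\xi_{i,k}\big).$$
Condition on $\hat A$ within $\mathcal E_n$. Then $(s_k/t)$ is a Gaussian sequence with bounded means and geometrically decaying covariances. Hence $\operatorname{Var}\sum_k\|s_k\|^2$ and $\sum_k\mathbb E\|s_k\|^4$ are $O(nt^4)\to0$. The martingale central limit theorem gives $L\Rightarrow\mathcal N(g^2/2,g^2)$.

The least $\beta$ for the two orderings are $\mathbb E(1-e^{\epsilon-L})_+$ and $1-\mathbb E\min(e^{-L},e^\epsilon)$. Both integrands are bounded and continuous, and both Gaussian limits equal the stated expression. ∎

### 5.2 A Lower Bound for All Algorithms

Write $\Lambda=\log(1/\eta)$. The next lemma shows that an agent pays for each gain in public precision about its own $b_i$, at a price set by the remaining uncertainty about the others.

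**Lemma 3.** *For every $\eta$-accurate algorithm with $0<\eta\le1$, there are $Y^k$-measurable $m\times m$ matrices $J_{i,k}$ and a finite $n$ with the following properties. If the algorithm has a fixed finite number of rounds, $n$ can be taken to be that number.*

1. *$C^{-1}I\preceq J_{i,k}\preceq\eta^{-1}I$, and $J_{i,0}\preceq CI$ is deterministic. Given $Y^{k-1}$, the matrices $J_{1,k},\dots,J_{N,k}$ are independent, and*
$$\Delta_{i,k}:=\mathbb E[J_{i,k}\mid Y^{k-1}]-J_{i,k-1}\succeq0 .$$
2. *If row $i$ of $W$ is nonzero, then $\mathbb E\log\det J_{i,n}\ge m\Lambda-C$ and $\mathbb E\log\operatorname{tr}J_{i,n}\ge\Lambda-C$.*
3. *$\mathcal L_i+C\ge\sum_jW_{ij}R_{ij}$, where*
$$R_{ij}=\frac1{m(m+1)}\,\mathbb E\sum_{k=1}^n\Big[\operatorname{tr}(J_{j,k-1}^{-1})\operatorname{tr}\Delta_{i,k}+\operatorname{tr}(J_{j,k-1}^{-1}\Delta_{i,k})\Big].$$

The proof is in Appendix A.2.

**Theorem 3.** *For every $v\in(0,\infty)^N$ there is a constant $C$ such that every $\eta$-accurate algorithm with $0<\eta\le1$ satisfies*
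$$\sum_iv_i^2\mathcal L_i\ \ge\ (v^TWv)\log(1/\eta)-C .$$

*Proof.* Fix a pair with $W_{ij}>0$. Apply Lemma 4 of Appendix A.1 twice: to the scalars $(v_i\operatorname{tr}J_{i,k},\,v_j\operatorname{tr}J_{j,k})$ and to the matrices $(v_iJ_{i,k},\,v_jJ_{j,k})$. Using $\operatorname{tr}J^{-1}\ge m^2/\operatorname{tr}J$ and part 2 of Lemma 3, we obtain
$$\frac{v_i}{v_j}R_{ij}+\frac{v_j}{v_i}R_{ji}\ \ge\ \frac{m^2\cdot2\Lambda+2m\Lambda}{m(m+1)}-C=2\Lambda-C .$$
Multiply by $v_iv_jW_{ij}$, sum over $i<j$, and apply part 3 of Lemma 3. ∎

### 5.3 The Rate Region

**Theorem 4.** *Under Assumption 1, a vector $\ell\in[0,\infty)^N$ is achievable if and only if*
$$\operatorname{diag}(\ell)\succeq W .$$
*In case (a), for every $m$ and every $A$, this condition is $\sum_i(1+\ell_i)^{-1}\le1$.*

*Proof.* If $\ell$ is achievable, Theorem 3 gives $v^T(\operatorname{diag}(\ell)-W)v\ge0$ for positive $v$, and by continuity for nonnegative $v$. Since $W$ has nonnegative entries, replacing each $v_i$ by $|v_i|$ cannot increase this quadratic form. So it is nonnegative for all $v$.

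Conversely, let $\operatorname{diag}(\ell)\succeq W$ and $\nu>0$. The matrix $\operatorname{diag}(\ell)+\nu I-W$ is positive definite with nonpositive off-diagonal entries. Its inverse therefore has nonnegative entries, and
$$v=(\operatorname{diag}(\ell)+\nu I-W)^{-1}\mathbf 1$$
is positive. It satisfies $(Wv)_i/v_i<\ell_i+\nu$. For small $h$, Theorem 2 shows that $\ell+\nu\mathbf 1$ is achievable. A diagonal sequence with $\nu\to0$ achieves $\ell$.

In case (a), $W=\mathbf 1\mathbf 1^T-I$. By a Schur complement, $\operatorname{diag}(1+\ell_i)\succeq\mathbf 1\mathbf 1^T$ is equivalent to $\sum_i(1+\ell_i)^{-1}\le1$. ∎

In case (a), privacy is thus a divisible resource: a share $v_i$ of a unit total buys the rate $1/v_i-1$. Any one agent can have an arbitrarily small rate, but no two can both have rates below $1$.

For scalar decisions, one may prefer to measure a change relative to the agent's own coefficient. Put $\tau_i=A_iH_{ii}$, so that $\|D\|_i=\tau_i|D|/A_i$. The rate of leakage about $\log A_i$ is then $\tau_i^2\ell_i$.

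**Corollary 2.** *In case (b), the minimum of $\sum_i\tau_i^2\ell_i$ over achievable vectors is $\sum_i\tau_i(1-\tau_i)$. This is less than the number $r$ of coupling constraints, whatever the number of agents.*

*Proof.* The matrix $\Pi_{ij}=\sqrt{A_iA_j}\,H_{ij}$ is an orthogonal projection of rank $r$. Hence $\sum_i\tau_i=r$ and $\sum_j\Pi_{ij}^2=\tau_i$. Since $\Pi_{ij}^2=\tau_i\tau_j\kappa_{ij}^2$, we get $(W\tau)_i=1-\tau_i$. Apply Theorems 2 and 3 with $v=\tau$, and let $h\to0$. ∎

**Remark 2.** Leaving out one's own surrogate matters. Suppose all agents respond at the common price that clears the surrogates. The sum in (7) then includes $j=i$, and the proof of Theorem 2 gives $(Wv)_i/v_i+1$ in place of $(Wv)_i/v_i$.

### 5.4 Trade-off between Speed and Privacy

Huo et al. list acceleration as a direction for future work. In case (a) with equal weights, Algorithm 1 reduces the error by a factor $e^{-h}$ per round and has rate $(N-1)(e^h-1)/h$. No equally fast algorithm does much better.

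**Theorem 5.** *In case (a), every $\eta$-accurate algorithm with $n$ rounds and $0<\eta\le1$ satisfies*
$$\frac1N\sum_i\mathcal L_i\ \ge\ \frac{(N-1)^2}{N}\,n\big(e^{(\Lambda-C)/n}-1\big)-C .$$
*If $\eta\to0$ and $\Lambda/n\to h>0$, the average rate is therefore at least $(1-\frac1N)(N-1)(e^h-1)/h$.*

*Proof.* Let $J_k=\sum_iJ_{i,k}$ and $\Delta_k=\sum_i\Delta_{i,k}$. The matrix arithmetic–harmonic mean inequality gives $\sum_{j\ne i}J_{j,k}^{-1}\succeq(N-1)^2J_k^{-1}$. By part 3 of Lemma 3,
$$\sum_i\mathcal L_i+C\ge\frac{(N-1)^2}{m(m+1)}\,\mathbb E\sum_{k=1}^n\Big[m^2\frac{\operatorname{tr}\Delta_k}{\operatorname{tr}J_{k-1}}+\operatorname{tr}(J_{k-1}^{-1}\Delta_k)\Big].$$
The arithmetic–geometric mean inequality and Jensen's inequality give
$$1+\tfrac1m\mathbb E\operatorname{tr}(J_{k-1}^{-1}\Delta_k)=\tfrac1m\mathbb E\operatorname{tr}(J_{k-1}^{-1}J_k)\ge\exp\Big(\tfrac1m\mathbb E\log\frac{\det J_k}{\det J_{k-1}}\Big).$$
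By Lemma 3, the exponents sum over $k$ to at least $\Lambda-C$. Convexity then yields
$$\sum_k\mathbb E\operatorname{tr}(J_{k-1}^{-1}\Delta_k)\ge mn\big(e^{(\Lambda-C)/n}-1\big).$$
The same argument for the scalars $\operatorname{tr}J_k$ bounds the sum of the first terms below by $m^2n(e^{(\Lambda-C)/n}-1)$. Adding the two bounds proves the claim. ∎

## 6. Numerical Example

We evaluate the formulas for the IEEE 14-bus dispatch problem of Huo et al.; no simulation is involved. Its five generators have costs with quadratic coefficients $a_i$, and the optimum lies strictly inside all capacity limits. Here $A_i=1/(2a_i)$, and $\tau_i=A_i/\sum_jA_j$ is the participation factor.

**Table 2. Rates that minimize the total leakage about the $\log a_i$.**

| Bus | 1 | 2 | 3 | 6 | 8 |
|---|---|---|---|---|---|
| $a_i$ | 0.04 | 0.03 | 0.035 | 0.03 | 0.04 |
| $\tau_i$ | 0.172 | 0.230 | 0.197 | 0.230 | 0.172 |
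| Rate $\tau_i(1-\tau_i)$ | 0.143 | 0.177 | 0.158 | 0.177 | 0.143 |

The minimum total rate is $0.797$. One decimal digit of root-mean-square accuracy adds $2\log10$ to $\Lambda$, so asymptotically it costs $3.67$ units of Fisher information. If bus 1 demands a tenfold smaller rate, Theorem 4 raises the least total rate of the other four generators from $0.654$ to $1.94$.

## 7. Conclusion and Future Work

For quadratic resource allocation, we have found exactly how the leakage caused by accuracy can be divided among the agents, and given an algorithm that approaches every optimal division.

The converse lets the perturbation tend to zero for each fixed algorithm. It covers guarantees that scale with the adjacency radius, but we have not shown that the same constants bind an algorithm tuned to one fixed radius. Non-quadratic costs, vector decisions under general coupling, and the factor $1-1/N$ in Theorem 5 also remain open.

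## Appendix

### A.1 Preliminary Lemma

Bounding all protocols by a separately concave function is a method of Ma and Ishwar (2013) and Braverman et al. (2013). We construct such a function on pairs of precision matrices.

**Lemma 4.** *Let $X_k,V_k$, $0\le k\le n$, be adapted positive definite matrices of the same size, bounded and with bounded inverses. Let $X_0,V_0$ be deterministic. Suppose that, given the past, $X_k$ and $V_k$ are independent with means $\bar X_k\succeq X_{k-1}$ and $\bar V_k\succeq V_{k-1}$. Then*
$$\mathbb E\sum_{k=1}^n\Big[\operatorname{tr}\big(V_{k-1}^{-1}(\bar X_k-X_{k-1})\big)+\operatorname{tr}\big(X_{k-1}^{-1}(\bar V_k-V_{k-1})\big)\Big]\ge\mathbb E\log\det(X_nV_n)-\Psi(X_0,V_0),$$
*where $\Psi$ is the continuous function defined below.*

*Proof.* Let $\varphi(s)=s$ for $0<s\le1$ and $\varphi(s)=2\log s+1/s$ for $s\ge1$. On the second range, $\varphi'(s)=1-(1-1/s)^2$. So $\varphi$ is concave and $\varphi'\le1$. Put
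$$\Psi(X,V)=2\log\det V+\operatorname{tr}\varphi(V^{-1/2}XV^{-1/2})=\log\det(XV)+\sum_\alpha\big(\varphi(\lambda_\alpha)-\log\lambda_\alpha\big),$$
where the $\lambda_\alpha$ are the eigenvalues of $V^{-1}X$.

The function $\varphi(s)-\log s$ is positive and invariant under $s\mapsto1/s$. Hence $\Psi$ is symmetric in $(X,V)$, and $\Psi(X,V)\ge\log\det(XV)$.

The trace of a concave function of a symmetric matrix is concave. So $\Psi$ is concave in $X$, and by symmetry in $V$. Since $\varphi'\le1$, for $\Delta\succeq0$ we have
$$\Psi(X+\Delta,V)\le\Psi(X,V)+\operatorname{tr}(V^{-1}\Delta),$$
and likewise in $V$. Jensen's inequality in each variable now gives
$$\begin{aligned}\mathbb E[\Psi(X_k,V_k)\mid\text{past}]&\le\Psi(\bar X_k,\bar V_k)\\&\le\Psi(X_{k-1},V_{k-1})+\operatorname{tr}\big(V_{k-1}^{-1}(\bar X_k-X_{k-1})\big)+\operatorname{tr}\big(\bar X_k^{-1}(\bar V_k-V_{k-1})\big).\end{aligned}$$
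Use $\bar X_k^{-1}\preceq X_{k-1}^{-1}$, take expectations, and sum over $k$. ∎

### A.2 Proof of Lemma 3

Replace each $w_i$ by $H_{ii}^{1/2}w_i$. This changes the mean-square error by at most a constant factor, and makes $H_{ij}=\kappa_{ij}I$ and $\|D\|_i=\|D\|_F$. By (2),
$$G_i^Tp^*=c_i-b_i-z_i(b),\qquad z_i(b):=\sum_{j\ne i}\kappa_{ij}b_j, \tag{9}$$
where $c_i$ is a constant.

Draw the $b_j$ independently with densities $\psi_j^2$, where each $\psi_j\ge0$ is Lipschitz and the product of the supports lies in $\mathcal B$. Run the algorithm on $(A,b)$. For the analysis only, set
$$x_j=b_j+\zeta_j,\qquad\zeta_j\sim\mathcal N(0,\eta I)\ \text{ independent}.$$
Given $Y^k$, the density $f$ of $x_j$ is the convolution of a Gaussian with a compactly supported law. It is therefore smooth and positive, whatever the algorithm. Define $J_{j,k}=\int\nabla f\,\nabla f^T/f$.

**i) Proof of part 1.** The Cramér–Rao inequality for a location family gives
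$$\operatorname{Cov}(x_j\mid Y^k)\succeq J_{j,k}^{-1}. \tag{10}$$
The left side is at most $CI$, so $J_{j,k}\succeq C^{-1}I$. Convolution does not increase Fisher information. Hence $J_{j,k}\preceq\eta^{-1}I$ and $J_{j,0}\preceq4\int\nabla\psi_j\nabla\psi_j^T$. By Lemma 1, $J_{j,k}$ is a function of $(Y^{k-1},y_{j,k})$, and the messages $y_{j,k}$ are independent given $Y^{k-1}$.

Fix $Y^{k-1}$. Let $\lambda$ be the conditional law of $y_{i,k}$. Let $f$ and $f_y$ be the densities of $x_i$ before and after observing $y_{i,k}=y$. Then
$$\pi(y|x_i)=f_y(x_i)/f(x_i)$$
is the density of $y_{i,k}$ given $x_i$, with respect to $\lambda$. The gradients $\nabla f_y$ are uniformly bounded, so differentiating $\int\pi\,d\lambda=1$ gives $\int\nabla\pi\,d\lambda=0$. Expanding $\nabla\log f_y=\nabla\log f+\nabla\log\pi$, we find
$$\Delta_{i,k}=\iint f(u)\,\frac{\nabla\pi(y|u)\nabla\pi(y|u)^T}{\pi(y|u)}\,du\,\lambda(dy)\succeq0. \tag{11}$$

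**ii) Proof of part 2.** Choose $j\ne i$ with $\kappa_{ij}\ne0$. Condition on $Y$ and on all inputs except that of agent $i$. Then $\hat w_j$ is fixed, while (2) and (9) give $w_j^*=-\kappa_{ij}A_jb_i+\text{const}$. By Lemma 1, $b_i$ still has its conditional law given $Y$. Accuracy therefore implies
$$\mathbb E\operatorname{tr}\operatorname{Cov}(b_i\mid Y)\le C\eta .$$
By martingale convergence, some finite $n$ satisfies $\mathbb E\operatorname{tr}\operatorname{Cov}(x_i\mid Y^n)\le C\eta$ for all such $i$. By (10),
$$\log\det J_{i,n}\ge-m\log\big(\operatorname{tr}\operatorname{Cov}(x_i\mid Y^n)/m\big).$$
Jensen's inequality gives the first bound. The second follows from $\operatorname{tr}J\ge m(\det J)^{1/m}$.

**iii) Passing from $b$ to $x$ costs a constant.** Fix $i$ and $D$ with $\|D\|_F=1$. For small $t$, put $M=t(I+tD)^{-1}D$ and
$$U_b=b_i+Mz_i(b),\qquad U_\zeta=\zeta_i+Mz_i(\zeta),\qquad U_x=U_b+U_\zeta=x_i+Mz_i(x).$$
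By (9), the $(i,tD)$-neighbor replaces $b_i$ by $(I+tD)U_b-tDc_i$, which is a function of $U_b$.

Let $P$ denote the experiment defined above. Define a second experiment $Q$ in which $(x,b_{-i})$ has the same law as under $P$. Agent $i$ receives only $U_x$. It draws a value from the $P$-conditional law of $U_b$ given $U_x$, and runs the algorithm with the neighbor's data for that value. The other agents use $(A_j,b_j)$.

Apply the chain rule to $(x,b_{-i},U_b,Y)$, with the drawn value playing the role of $U_b$ under $Q$. Then discard $(b_{-i},U_b)$. This gives
$$\mathrm{KL}(P_{x,Y}\|Q_{x,Y})\le\mathsf I(U_b;x,b_{-i}\mid U_x)+\mathbb E\,\mathrm{KL}(P_b\|P_b^{i,tD}). \tag{12}$$
Given $U_x$, the pairs $(x,b_{-i})$ and $(b_{-i},\zeta_{-i})$ determine each other. The mutual information in (12) is therefore at most
$$\mathsf I(U_b,U_\zeta;\,b_{-i},\zeta_{-i})=\mathsf I(U_b;b_{-i})+\mathsf I(U_\zeta;\zeta_{-i}).$$
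The last term is at most $\mathbb E\|Mz_i(\zeta)\|^2/(2\eta)\le Ct^2$, with $C$ independent of $\eta$.

For the other term, let $\chi(\alpha,\rho)=\alpha\log(\alpha/\rho)-\alpha+\rho$, which satisfies
$$(\sqrt\alpha-\sqrt\rho)^2\le\chi(\alpha,\rho)\le(\alpha-\rho)^2/\rho .$$
Given $b_{-i}$, the density of $U_b$ is $\alpha=\psi_i^2(\cdot-s)$ with $\|s\|\le C|t|$. Take a fixed cube $K$ containing all these supports, and let $\rho=(\psi_i+C_1|t|\mathbf 1_K)^2$. For large $C_1$ we have $0\le\sqrt\rho-\sqrt\alpha\le C|t|\mathbf 1_K$. Hence
$$\mathrm{KL}\Big(\alpha\,\Big\|\,\rho\Big/\!\!\int\!\rho\Big)\le\int\chi(\alpha,\rho)\le4\int(\sqrt\rho-\sqrt\alpha)^2\le Ct^2 .$$
Since $\rho$ does not depend on $b_{-i}$, this gives $\mathsf I(U_b;b_{-i})\le Ct^2$. Thus (12) yields
$$\liminf_{t\to0}\frac2{t^2}\mathrm{KL}(P_{x,Y}\|Q_{x,Y})\le\mathcal L_i+C. \tag{13}$$

**iv) The cost of one message.** Under $Q$, the agents' inputs are independent given $x$, and the law of agent $i$'s input depends only on $U_x$. By Lemma 1, the $Q$-law of $y_{i,k}$ given $(x,Y^{k-1})$ depends only on $(U_x,Y^{k-1})$. Fix $Y^{k-1}$, and let $\rho_t(y|u)$ be the density of the $\lambda$-absolutely continuous part of this law when $U_x=u$.

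Under $P$, the vector $z=z_i(x)$ is independent of $x_i$ given $Y^{k-1}$. Use the chain rule, keep only agent $i$'s message in each round, and substitute $u=x_i+Mz$. We obtain
$$\mathrm{KL}(P_{x,Y}\|Q_{x,Y})\ge\sum_{k=1}^n\mathbb E\iint\mathbb E_z\Big[f(u-Mz)\,\chi\big(\pi(y|u-Mz),\rho_t(y|u)\big)\Big]du\,\lambda(dy), \tag{14}$$
where $\mathbb E_z$ averages over $z$ given $Y^{k-1}$.

Fix $(Y^{k-1},u,y)$ and write $\pi=\pi(y|u)>0$. Every sequence $t\to0$ has a subsequence along which $(\rho_t-\pi)/t$ tends to some $c\in[-\infty,\infty]$. This limit does not depend on $z$.

If $c$ is finite, Taylor expansion gives
$$\chi/t^2\to(c+\nabla\pi^TDz)^2/(2\pi).$$
If $c$ is infinite, the lower bound on $\chi$ gives $\chi/t^2\to\infty$. A second moment is at least a variance, so in both cases Fatou's lemma yields
$$\liminf_{t\to0}\frac2{t^2}\mathbb E_z[\cdots]\ge f(u)\,\frac{\nabla\pi^TD\operatorname{Cov}(z\mid Y^{k-1})D\,\nabla\pi}{\pi}.$$
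By Lemma 1 and (10), $\operatorname{Cov}(z\mid Y^{k-1})\succeq\sum_jW_{ij}J_{j,k-1}^{-1}$. Apply Fatou's lemma to the outer integrals in (14), and use (11) and (13). The result is
$$\mathcal L_i+C\ge\sum_jW_{ij}\,\mathbb E\sum_{k=1}^n\operatorname{tr}\big(DJ_{j,k-1}^{-1}D\,\Delta_{i,k}\big). \tag{15}$$

**v) Proof of part 3.** Let $D$ range over the standard orthonormal basis of the symmetric matrices, which has $m(m+1)/2$ elements. For every symmetric $V$,
$$\sum_DDVD=\tfrac12\big((\operatorname{tr}V)I+V\big).$$
The matrices $J_{j,k}$ and $\Delta_{i,k}$ do not depend on $D$. Averaging (15) over this basis therefore gives $\mathcal L_i+C\ge\sum_jW_{ij}R_{ij}$. ∎
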